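\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A discrepancy principle with learned weights for unknown correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mildly ill-posed linear equation for which $m$ singular components of $n$ i.i.d.\ unbiased measurements of the right hand side are given. The noise has finite variance and unknown distribution. Jahn's modified discrepancy principle estimates the variances of the components and attains the rate they determine, up to a loss in the exponent. We introduce a discrepancy principle which also learns the correlations. Suppose that the noise has bounded kurtosis in every direction and that $m\to\infty$ stays below a small multiple of $n$. Then, under H\"older source conditions and for each covariance matrix, the method matches up to a constant the minimax error at confidence $1-1/\log n$ of the Gaussian model in which covariance and smoothness are known. This can be smaller by a power of $n$ than the worst case error of the best spectral cut-off. For Gaussian noise $m\le(1-\varepsilon)n$ suffices, while for Hilbert--Schmidt operators no method has this property if $m\ge(1+\varepsilon)n$. Under Jahn's weaker, componentwise assumptions, a diagonal version of the method reduces his loss to a power of $\log\log n$.
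\end{abstract}

\section{Introduction}

Let $K:\X\to\Y$ be a compact injective operator with dense range between infinite-dimensional real Hilbert spaces, normalised so that $\|K\|\le1$. We want to recover $\hat x$ from $K\hat x=\hat y$. In place of $\hat y$ we are given measurements $Y_i=\hat y+Z_i$, $i=1,\dots,n$, where the $Z_i$ are i.i.d.\ and centred, with finite variance and unknown distribution. The singular value decomposition $(\sigma_j,u_j,v_j)_{j\ge1}$, with $Kv_j=\sigma_ju_j$ and $\sigma_1\ge\sigma_2\ge\dots$, is known, and only the components $(Y_i,u_j)$ with $j\le m$ are observed. The usual reconstruction applies spectral cut-off to the sample mean,
\begin{equation}\label{cutoff}
\bar X^n_k:=\sum_{j=1}^k\frac{(\bar Y_n,u_j)}{\sigma_j}v_j,\qquad \bar Y_n:=\frac1n\sum_{i=1}^nY_i.
\end{equation}
Rates are measured on the source sets $\X_{\nu,\rho}:=\{(K^*K)^{\nu/2}\xi:\|\xi\|\le\rho\}$, where $\nu,\rho>0$.

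Harrach, Jahn and Potthast \cite{HJP} showed that the discrepancy principle with an estimated noise level attains, in probability, the rate of the deterministic theory. Jahn \cite{J} obtained a better rate under the assumptions
\begin{equation}\label{jahn}
\sigma_j^2\asymp j^{-q},\qquad \E(Z_1,u_j)^2\le C_pj^{-p},\qquad \E(Z_1,u_j)^4\le\kappa\big(\E(Z_1,u_j)^2\big)^2,
\end{equation}
with $q>p-1>0$. Put
\[
\beta=\beta(\nu):=(\nu+1)q+1-p,\qquad \alpha=\alpha(\nu):=\nu q/\beta.
\]
If the variances are of exact order $j^{-p}$, the best a priori choice of $k$ in \eqref{cutoff} gives a worst case mean squared error of order $n^{-\alpha}$. Jahn weights each component by means of its sample variance and applies the discrepancy principle to the weighted equation. His main result \cite[Theorem 2.3]{J} takes $m=\lfloor n^{1-\varepsilon_1}\rfloor$ and gives, for $\hat x\in\X_{\nu,\rho}$ and with probability tending to one,
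\begin{equation}\label{jahnrate}
\|\bar X^n_{k_n}-\hat x\|^2\le L\max\big(n^{-\nu q/(\beta+\varepsilon_2)},\,m^{-\nu q}\big),
\end{equation}
where $\varepsilon_1,\varepsilon_2>0$ are small tuning parameters.

The target $n^{-\alpha}$ depends only on the diagonal of the noise covariance in the basis $(u_j)$. This basis comes from the operator, and the noise need not be uncorrelated in it. The components beyond the cut-off contain little signal, but they may reveal much of the noise in the components which are kept. The best possible rate for the noise at hand can then be much faster than $n^{-\alpha}$.

We show that this faster rate can be attained without knowing the covariance. Our discrepancy principle uses matrices as weights and learns them from a part of the sample. For mildly ill-posed problems, noise of bounded kurtosis in every direction and $m\to\infty$ at most a small multiple of $n$, its error is within a constant of the minimax error for Gaussian noise with the same, but known, covariance. The comparison is made at equal confidence levels between $1-1/\log n$ and $1-n^{-1/2}$. Under \eqref{jahn} alone, a diagonal version of the method replaces the first term in \eqref{jahnrate} by $(\log\log n/n)^{\alpha}$. Lower bounds show that a restriction on $m$ and a noise condition beyond \eqref{jahn} are needed for the first result, and that the iterated logarithm is needed for the uniform form of the second.

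Section \ref{sec2} contains the statements and their relation to earlier work, and Section \ref{sec3} the proofs. Section \ref{sec4} treats a standard test problem in which a power of $n$ is gained, and Section \ref{sec5} lists what remains open.

\section{Main results}\label{sec2}

Let $P_k$ be the orthogonal projection onto $\X_k:=\operatorname{span}(v_1,\dots,v_k)$. We identify $\X_m$ with $\R^m$ and set
\[
D:=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad \Sigma:=\big(\E[(Z_1,u_i)(Z_1,u_j)]\big)_{i,j\le m}.
\]
The matrix $\Sigma$ may be singular. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ the semidefinite order. An \emph{estimator} is any measurable, possibly randomised, function of the observed components.

A matrix $S\in\R^{m\times m}$ acts from $\Y$ to $\X$ by $Sy:=\sum_{i,j\le m}S_{ij}(y,u_j)v_i$. The worst case bias of $S\bar Y_n$ on $\X_{\nu,1}$ is
\[
b_\nu(S):=\|(I-SK)(K^*K)^{\nu/2}\|=\max\big(\|(I-SD)D^\nu\|,\ \sigma_{m+1}^\nu\big).
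\]
For $\Gamma\succeq0$, $t\ge0$ and $a>0$ we define
\begin{equation}\label{R}
V_t(\Gamma):=\tr\Gamma+t\|\Gamma\|,\qquad
R_{a,t}(\Gamma):=\min_{S\in\R^{m\times m}}\Big\{\rho^2b_\nu(S)^2+\frac1aV_t(S\Gamma S^\top)\Big\},
\end{equation}
suppressing the dependence on $\nu$ and $\rho$. The first theorem identifies $R_{n,t}(\Sigma)$ as the best squared error which can be guaranteed at confidence $1-e^{-t}$ for known Gaussian noise.

\begin{theorem}\label{thm1}
Let $Z_1$ be Gaussian and $t\ge4$. If $S$ attains $R_{n,t}(\Sigma)$, then
\[
\sup_{\hat x\in\X_{\nu,\rho}}\PP\big(\|S\bar Y_n-\hat x\|^2>4R_{n,t}(\Sigma)\big)\le e^{-t}.
\]
Every estimator $T$, which may depend on $\Sigma$, $\nu$, $\rho$ and $t$, satisfies
\[
\sup_{\hat x\in\X_{\nu,\rho}}\PP\big(\|T-\hat x\|^2\ge R_{n,t}(\Sigma)/140\big)>e^{-t}.
\]
\end{theorem}

This theorem serves as our benchmark. It is a version for quantiles of the known near-optimality of linear estimators in mean square \cite{JN,PWX}; see \cite{MVS} for quantiles without a constraint on the mean.

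To explain the method, suppose first that $\nu$ and $\rho$ are known. Then we can minimise \eqref{R} with a sample covariance in place of $\Sigma$. This works as soon as the sample covariance dominates a multiple of $\Sigma$ and does not overestimate the variance of the single optimal $S$ by much. It need not be close to $\Sigma$. For unknown smoothness we compute such a weight $S$ for each smoothness index on a grid. On the unused part of the sample we estimate the noise level of each weighted equation $SKx=S\hat y$. This gives one discrepancy condition per weight, and $\hat x$ is likely to satisfy all of them, whatever its smoothness. We return a smoothest element which satisfies them all.

To cover \eqref{jahn} and the stronger noise condition together, we fix a partition $\Pi$ of $\{1,\dots,m\}$ and learn correlations within its blocks. For a matrix $\Gamma$, let $\Gamma_J$ be the principal submatrix belonging to $J\in\Pi$, and let $\Gamma_\Pi$ be the block diagonal matrix formed by the $\Gamma_J$. Set
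\[
h:=\max\big(n^{-1/2},\ \sigma_{\min(m,n)+1}\big).
\]
We use the following assumptions, with constants $C_0,\kappa,A\ge1$ unknown to the algorithm.
\begin{itemize}
\item[(A1)] $\tr\Sigma\le C_0$, and $\E(Z_1,w)^4\le\kappa(\E(Z_1,w)^2)^2$ for all $J\in\Pi$ and $w\in\operatorname{span}(u_j:j\in J)$.
\item[(A2)] $m=m_n\to\infty$, and for large $n$ we have $m\le n^A$ and $\sigma_{m+1}\ge h^A$.
\end{itemize}
For the partition into singletons, (A1) follows from \eqref{jahn}. For any partition, the moment inequality holds if $Z_1$ is a linear image of independent centred variables with kurtosis at most $\kappa$, where $\kappa\ge3$. This includes Gaussian noise and the heavy-tailed noise in the experiments of \cite{J}. Assumption (A2) holds with some $A$ if $\sigma_j^2\asymp j^{-q}$ and $m\to\infty$ at most polynomially fast. For general $K$ it holds if $m\to\infty$, $m\le n$ and $1/\sigma_{m+1}$ is polynomially bounded in $n$.

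Smoothness is compared by means of the sets
\begin{equation}\label{F}
F_\mu:=\Big\{x\in\X_m:\sum_{j:\,\sigma_j\le\tau_\mu}\sigma_j^{-2\mu}(x,v_j)^2\le1\Big\},\qquad \tau_\mu:=h^{1/(\mu+2)},
\end{equation}
which shrink as $\mu$ grows. They leave the low frequencies free, which is why $\rho$ need not be known. All sample covariance matrices below are centred at the sample mean and divided by the number of samples.

\begin{algorithm}
\caption{Discrepancy principle with learned weights}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $(Y_i,u_j)$ for $i\le n$, $j\le m$; a partition $\Pi$; $\gamma\in(0,1)$; $t\ge1$.
\STATE Put $N:=\lfloor\gamma n\rfloor$ and $\ell:=\lceil\log n\rceil$. Let $\hat\Sigma$ be the sample covariance of the first $N$ measurements. Let $\tilde Y$ and $\tilde\Sigma$ be the sample mean and covariance of the others.
\STATE \textit{Learn the weights.} For all $\mu\in\{i/\ell:1\le i\le\ell^2\}$, $\lambda\in\{2^{-i}:0\le i\le\ell^2\}$ and $(a,s)\in\{(n,t),(n/t,0)\}$, minimise
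\[
\Psi_{\mu,\lambda,a,s}(S):=b_\mu(S)^2+\tfrac1aV_s\big(S(\hat\Sigma_\Pi+\lambda I)S^\top\big)
\]
over all $S$ with $S=S_\Pi$. Let $\mathcal S$ be the set of these minimisers.
\STATE \textit{Estimate the noise levels.} For $S\in\mathcal S$ put $\delta_S:=9\big(V_{6t}(S\tilde\Sigma S^\top)/(n-N)\big)^{1/2}$.
\STATE \textit{Impose the discrepancy conditions.} Put
\[
\mathcal C:=\{x\in\X_m:\|S(Kx-\tilde Y)\|\le\delta_S\text{ for all }S\in\mathcal S\}.
\]
\STATE Find the largest grid point $\mu$ with $\mathcal C\cap F_\mu\neq\emptyset$ and return the element $X_n$ of least norm in this set. If there is no such $\mu$, return $X_n:=0$.
\end{algorithmic}
\end{algorithm}

The functions in step 3 of Algorithm \ref{alg} are strictly convex and coercive, and the sets in step 6 are closed and convex. So $X_n$ is well defined and is obtained from $O(\log^4n)$ convex problems.

We do not restrict the size of the blocks. The price for large blocks is expressed by
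\begin{equation}\label{lambda}
\lambda_n:=\inf\Big\{\lambda>0:\max_{J\in\Pi}\tr\big(\Sigma_J(\Sigma_J+\lambda I)^{-1}\big)\le c_\kappa N\Big\},\qquad c_\kappa:=2^{-15}\kappa^{-2}.
\end{equation}
We always have $\lambda_n\le C_0/(c_\kappa N)$, and $\lambda_n=0$ if every $\Sigma_J$ has rank at most $c_\kappa N$. The following is our main result.

\begin{theorem}\label{thm2}
Assume (A2) and fix $C_0,\kappa,\gamma,\nu,\rho$. There are $L$ and $n_0$ with the following property. Let $n\ge n_0$ and $\log\log n\le t\le\frac12\log n$. Let $\Pi$ and the noise satisfy (A1), and let $\chi\ge1$ satisfy $\Sigma\preceq\chi\Sigma_\Pi$. Then for every $\hat x\in\X_{\nu,\rho}$, with probability at least $1-e^{-t}$,
\begin{equation}\label{main}
\|X_n-\hat x\|^2\le L\min\Big(\chi\,R_{n,t}(\Sigma_\Pi+\lambda_nI),\ R_{n/t,0}(\Sigma_\Pi+\lambda_nI)\Big).
\end{equation}
In particular, if $\Pi$ has a single block and $m\le c_\kappa N$, then
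\begin{equation}\label{mainfull}
\sup_{\hat x\in\X_{\nu,\rho}}\PP\big(\|X_n-\hat x\|^2>L\,R_{n,t}(\Sigma)\big)\le e^{-t}.
\end{equation}
Here $L$ depends only on $\kappa,A,\gamma,\nu,\rho$, and $n_0$ depends in addition on $C_0$, $K$ and $(m_n)$. Both can be chosen uniformly for $\nu$ in a compact subset of $(0,\infty)$.

If the noise is Gaussian and every $\Sigma_J$ has rank at most $\gamma'n$ for a fixed $\gamma'<\gamma$, then \eqref{main} holds with $\lambda_n$ replaced by $0$, and with $L,n_0$ depending also on $\gamma'$.
\end{theorem}

By Theorem \ref{thm1}, the bound \eqref{mainfull} is optimal up to the constant for each individual $\Sigma$. With a single block and larger $m$, \eqref{main} says that not knowing $\Sigma$ costs no more than adding white noise of variance $O(1/n)$ to each measurement. With singletons we obtain an improvement of \eqref{jahnrate} under unchanged assumptions.

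\begin{corollary}\label{cor}
Assume \eqref{jahn} with $q>p-1>0$, and let $m\to\infty$ at most polynomially in $n$. Run Algorithm \ref{alg} with the partition into singletons and $t=\log\log n$. There is $L$ such that for large $n$ and every $\hat x\in\X_{\nu,\rho}$, with probability at least $1-1/\log n$,
\[
\|X_n-\hat x\|^2\le L\max\Big(\Big(\frac{\log\log n}{n}\Big)^{\alpha},\ m^{-\nu q}\Big).
\]
If $\Sigma\preceq\chi\Sigma_\Pi$ for a fixed $\chi$, for instance if the components are uncorrelated, then $\log\log n$ can be omitted from this bound. The constants are locally uniform in $\nu$.
\end{corollary}

The last theorem concerns the restrictions in these results.

\begin{theorem}\label{thm3}
Let $\sigma_j^2\asymp j^{-q}$, $q\ge p>1$ and $\rho=1$. In each of the following statements, $c,C>0$ are independent of $n$, the number $n$ is sufficiently large, and the noise satisfies \eqref{jahn} with absolute constants $C_p$ and $\kappa$.
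\begin{itemize}
\item[(a)] Let $\nu>0$, $0<\varepsilon<1$ and $m\ge(1+\varepsilon)n$. For every estimator $T$ there are a Gaussian noise distribution and $\hat x\in\X_{\nu,1}$ with $R_{n,t}(\Sigma)\le Cn^{-\nu q}$ for all $t$, but
\[
\PP(\|T-\hat x\|^2\ge cn^{-\alpha})\ge1/8.
\]
\item[(b)] Let $\nu q>3/2$ and $m=\lfloor n/\log n\rfloor$. For every estimator $T$ there are a noise distribution and $\hat x\in\X_{\nu,1}$ with $R_{n,t}(\Sigma)\le1/n$ for all $t$, but
\[
\PP(\|T-\hat x\|^2\ge cn^{-\alpha})\ge1/4.
\]
\item[(c)] Let $0<\nu_1<\nu_2$. There is a fixed Gaussian noise distribution such that for every $m$ and every estimator $T$ there are $\nu\in[\nu_1,\nu_2]$ and $\hat x\in\X_{\nu,1}$ with
\[
\PP\big(\|T-\hat x\|^2\ge c(\log\log n/n)^{\alpha(\nu)}\big)\ge1/4.
\]
\end{itemize}
\end{theorem}

Here $\alpha<\min(1,\nu q)$, so the gaps in (a) and (b) are powers of $n$. For Gaussian noise and $m\le(1-\varepsilon)n$, Theorem \ref{thm2} with $\gamma=1-\varepsilon/2$ gives \eqref{mainfull}. Thus for $q>1$, part (a) places the threshold for such a bound exactly at $m/n=1$. By (b), no method satisfies \eqref{mainfull} under the componentwise assumptions \eqref{jahn} alone. By (c), the power of $\log\log n$ in Corollary \ref{cor} is optimal among bounds which are uniform in $\hat x$ and locally uniform in $\nu$.

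\begin{remark}
Unlike the estimator of \cite{J}, $X_n$ is not of the form \eqref{cutoff}. Section \ref{sec4} shows that no choice of $k$ in \eqref{cutoff}, data-driven or not, can satisfy \eqref{mainfull}.
\end{remark}

We close this section with related work. Later modifications of the discrepancy principle give an oracle inequality \cite{J2} or dispense with the noise level \cite{J3}, in white noise models. The work closest to ours besides \cite{J} is that of Bochkina and Rodrigues \cite{BR}. They derive minimax and posterior contraction rates and plug in variances estimated from repeated observations, for Gaussian noise whose covariance is diagonal in $(u_j)$. Non-diagonal covariances are treated in \cite{ALS,JN,PWX}, where the covariance, or a bound on it, is given. To our knowledge, simultaneous adaptation to the smoothness and to an unstructured covariance as in \eqref{mainfull} is new, as is the threshold in $m/n$ for this problem.

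Several ingredients are known. Removing noise by regression on components of known mean goes back at least to Rao \cite{Rao} and underlies the method of control variates \cite{PS}. For a single Gaussian linear filter, a training sample proportional to the dimension is known to lose only a constant factor \cite{RMB}. Choosing the smoothest element under many residual constraints is the idea of Nemirovski's estimator and its descendants \cite{Nem,FMM,GLM}, where the constraints are fixed in advance. Lemma \ref{lem2} uses the small-ball method \cite{KM}, see also \cite{Ol}. The proof of Theorem \ref{thm3}(c) is the mixture argument familiar from adaptive testing \cite{Sp}.

\section{Proofs}\label{sec3}

We write $\zeta:=((Z_1,u_j)/\sigma_j)_{j\le m}$, so that one measurement is equivalent to $P_m\hat x+\zeta$. If $k\le m$ and $M\in\R^{m\times m}$ satisfies $MP_k=P_k$, then $I-M=(I-M)(I-P_k)$. Taking $S=MD^{-1}$ in \eqref{R} gives
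\begin{equation}\label{test}
R_{a,t}(\Sigma)\le\rho^2(1+\|M\|)^2\sigma_{k+1}^{2\nu}+\tfrac1aV_t(\Cov(M\zeta)).
\end{equation}
We also use three standard facts.
\begin{itemize}
\item[(F1)] If $G$ is a Gaussian vector with covariance $\Gamma$ and any mean, then $\PP(\|G\|^2\ge\tr\Gamma/4)\ge3/16$. This follows from the Paley--Zygmund inequality, since $\E\|G\|^4\le3(\E\|G\|^2)^2$ and $\E\|G\|^2\ge\tr\Gamma$.
\item[(F2)] Suppose that two solutions have distance $2r$ and that their data laws have overlap $\int\min(dP,dP')\ge\omega$. Then under one of the two laws, any given estimator has error at least $r$ with probability at least $\omega/2$.
\item[(F3)] The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, all lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$, with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS}.
\end{itemize}
For Gaussian concentration, symmetrisation, contraction and the bounded differences inequality we refer to \cite{BLM}.

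\subsection{Proof of Theorem \ref{thm1}}

Let $\Gamma:=S\Sigma S^\top/n$. By Gaussian concentration, with probability at least $1-e^{-t}$,
\[
\|S\bar Y_n-\hat x\|\le\rho b_\nu(S)+\sqrt{\tr\Gamma}+\sqrt{2t\|\Gamma\|}\le2\sqrt{R_{n,t}(\Sigma)}.
\]

For the lower bound put $B:=\rho D^\nu$ and $\Lambda:=D^{-1}\Sigma D^{-1}/n$. The residuals $Y_i-\bar Y_n$ are independent of $\bar Y_n$, and their law does not involve $\hat x$. So we may assume that the data consist of one observation from $\mathcal N(P_m\hat x,\Lambda)$. A lower bound for a smaller covariance $\Lambda'\preceq\Lambda$ is also one for $\Lambda$, since an estimator can add independent noise.

For $\Gamma,\Gamma'\succeq0$ let $\Phi(M):=(I-M)\Gamma(I-M)^\top+M\Gamma'M^\top$ and $M_0:=\Gamma(\Gamma+\Gamma')^+$. Since $M_0(\Gamma+\Gamma')=\Gamma$,
\[
\Phi(M)=\Phi(M_0)+(M-M_0)(\Gamma+\Gamma')(M-M_0)^\top.
\]
Hence the parallel sum $\Gamma\!:\!\Gamma':=\Phi(M_0)$ is the least value of $\Phi$ in the semidefinite order. Taking $M=0$ and $M=I$ shows that it is dominated by both $\Gamma$ and $\Gamma'$. Define
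\[
r_1:=\min_M\big\{\|(I-M)B\|^2+\tr(M\Lambda M^\top)\big\},\quad r_2:=\|B^2\!:\!(t\Lambda)\|,\quad r_3:=\rho^2\sigma_{m+1}^{2\nu}.
\]

We first bound $R_{n,t}(\Sigma)$ by these numbers. Let $M_1$ attain $r_1$, and let $M_2$ be the matrix $M_0$ for the pair $(B^2,t\Lambda)$. Then $\|(I-M_2)B\|^2\le r_2$ and $t\|M_2\Lambda M_2^\top\|\le r_2$. Let $Q$ be the spectral projection of $\Gamma_1:=M_1\Lambda M_1^\top$ for the eigenvalues larger than $\tr\Gamma_1/t$. Its rank is at most $t$. As $Q$ and $I-Q$ have orthogonal ranges, $M:=QM_2+(I-Q)M_1$ satisfies
\begin{gather*}
\|(I-M)B\|^2\le r_2+\|(I-M_1)B\|^2,\\
\tr(M\Lambda M^\top)\le r_2+\tr\Gamma_1,\qquad t\|M\Lambda M^\top\|\le r_2+\tr\Gamma_1.
\end{gather*}
With $S=MD^{-1}$ we obtain
\[
R_{n,t}(\Sigma)\le2r_1+3r_2+r_3\le140\max(r_1/68,\,r_2,\,r_3).
\]
It remains to show that the squared error reaches each of these three values with probability greater than $e^{-t}$ for some $\hat x$.

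The number $\|(I-M)B\|^2$ is the maximum of $\tr((I-M)BWB(I-M)^\top)$ over the compact convex set of all $W\succeq0$ with $\tr W=1$. By the minimax theorem there is such a $W$ for which $H:=(BWB)\!:\!\Lambda$ has trace $r_1$. We replace $\Lambda$ by $H\preceq\Lambda$ and draw $\hat x$ from $\mathcal N(0,H/16)$. The posterior covariance is $H/17$, so by (F1) the squared error is at least $r_1/68$ with probability at least $3/16$. Since $H\preceq BWB$, we have $\PP(\hat x\notin\X_{\nu,\rho})\le\E\|B^{-1}\hat x\|^2\le1/16$. Hence for some $\hat x\in\X_{\nu,\rho}$ the probability is at least $1/8>e^{-t}$.

Next, let $w$ be a leading eigenvector of $B^2\!:\!(t\Lambda)$ with $\|w\|^2=r_2$. Then $ww^\top\preceq B^2$, so $\pm w\in\X_{\nu,\rho}$. Moreover, we may replace $\Lambda$ by $ww^\top/t\preceq\Lambda$. Let $g$ be standard normal. By (F2), for one of $\pm w$ the squared error is at least $r_2$ with probability at least
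\[
\PP(g>\sqrt t)\ge\frac{\sqrt t}{1+t}\frac{e^{-t/2}}{\sqrt{2\pi}}>e^{-t},
\]
where we used $t\ge4$. Finally, the two solutions $\pm\sqrt{r_3}\,v_{m+1}$ give the same data law, and (F2) applies with $\omega=1$. \qed

\subsection{Proof of Theorem \ref{thm2}}

We need two lemmas. The first justifies the estimated noise levels.

\begin{lemma}\label{lem1}
Let $W_1,\dots,W_n$ be i.i.d.\ centred random vectors with covariance $\Gamma$ and $\E\|W_1\|^4\le\kappa(\tr\Gamma)^2$, where $\kappa\ge1$. Let $\bar W$ and $\hat\Gamma$ be their sample mean and covariance. For $u\ge1$,
\begin{align}
\PP\big(\|\bar W\|^2>36V_u(\Gamma)/n\big)&\le e^{-u}+\kappa u^4/n,\label{l1a}\\
\PP\big(|\tr(\hat\Gamma-\Gamma)|+u\|\hat\Gamma-\Gamma\|>\tfrac12\tr\Gamma\big)&\le84\kappa u^2/n.\label{l1b}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\tr\Gamma=1$ and, for \eqref{l1a}, that $\kappa u^4\le n$. Put $W_i':=W_i\mathbf 1\{\|W_i\|\le\sqrt n/u\}$. With probability at least $1-\kappa u^4/n$ we have $W_i'=W_i$ for all $i$. Moreover, $\|\E W_1'\|\le\kappa u^3n^{-3/2}\le n^{-1/2}$.

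The vectors $W_i'-\E W_i'$ have norm at most $b:=2\sqrt n/u$ and covariance at most $\Gamma$. Let $U$ be the norm of their sum, so that $\E U\le\sqrt n$. Bousquet's inequality \cite{Bo}, applied to the linear functionals of norm one, states that
\[
U\le\E U+\sqrt{2u(n\|\Gamma\|+2b\,\E U)}+bu/3
\]
with probability at least $1-e^{-u}$. The right hand side is at most $2\E U+\sqrt{2un\|\Gamma\|}+4bu/3$. On both events,
\[
\sqrt n\|\bar W\|\le\tfrac{17}3+\sqrt{2u\|\Gamma\|}\le6\sqrt{V_u(\Gamma)}.
\]

For \eqref{l1b} write $\hat\Gamma=\Gamma_0-\bar W\bar W^\top$ with $\Gamma_0:=\frac1n\sum_iW_iW_i^\top$. The quantity to be bounded is at most
\[
|\tr\Gamma_0-1|+u\|\Gamma_0-\Gamma\|_F+2u\|\bar W\|^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. We have $\E(\tr\Gamma_0-1)^2\le\kappa/n$, $\E\|\Gamma_0-\Gamma\|_F^2\le\kappa/n$ and $\E\|\bar W\|^2=1/n$. So the three terms exceed $1/6$ with probabilities at most $36\kappa/n$, $36\kappa u^2/n$ and $12u/n$.
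\end{proof}

The lemma applies to $W_i=SZ_i$ for every fixed $S$ with $S=S_\Pi$. Indeed, each coordinate of $SZ_1$ involves only one block, so (A1) and Minkowski's inequality give
\[
\E\|SZ_1\|^4\le\Big(\sum_j\sqrt{\E(SZ_1,v_j)^4}\Big)^2\le\kappa\big(\tr(S\Sigma S^\top)\big)^2.
\]
The second lemma controls the overfitting of the weights.

\begin{lemma}\label{lem2}
Assume (A1) and $N\ge2$. Let $J\in\Pi$ and $\lambda>0$ satisfy $\tr(\Sigma_J(\Sigma_J+\lambda I)^{-1})\le c_\kappa N$. Then $\hat\Sigma_J+\lambda I\succeq c_\kappa\Sigma_J$ with probability at least $1-e^{-c_\kappa N}$.
\end{lemma}

\begin{proof}
The inequality is clear in directions $w$ with $\lambda\|w\|^2\ge w^\top\Sigma_Jw$. By homogeneity it suffices to treat $\mathcal W:=\{w:w^\top\Sigma_Jw=1,\ \lambda\|w\|^2\le1\}$.

Put $N':=\lfloor N/2\rfloor\ge N/3$. For $i\le N'$ let $W_i$ consist of the components in $J$ of $(Z_{2i-1}-Z_{2i})/\sqrt2$. These vectors are i.i.d.\ with covariance $\Sigma_J$, and $\E(W_1,w)^4\le2\kappa$ on $\mathcal W$. Since $(y-z)^2+(y'-z)^2\ge(y-y')^2/2$ for real numbers, we have $Nw^\top\hat\Sigma_Jw\ge\sum_i(W_i,w)^2$.

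Let $\phi(y):=\min(|y|,1)$ and $\theta:=1/(8\kappa)$. For $w\in\mathcal W$ the Paley--Zygmund inequality gives $\PP(|(W_1,w)|\ge1/2)\ge9/(32\kappa)$, hence $\E\phi((W_1,w))\ge\theta$. Consider
\[
\Delta:=\sup_{w\in\mathcal W}\Big(\E\phi((W_1,w))-\frac1{N'}\sum_i\phi((W_i,w))\Big).
\]
On $\mathcal W$ we have $w^\top(\Sigma_J+\lambda I)w\le2$. Symmetrisation with independent signs $\epsilon_i$ and contraction therefore yield
\[
\E\Delta\le\frac{2\sqrt2}{N'}\,\E\Big\|(\Sigma_J+\lambda I)^{-1/2}\sum_i\epsilon_iW_i\Big\|\le2\sqrt{2c_\kappa N/N'}\le\theta/4.
\]
By the bounded differences inequality, $\PP(\Delta>\theta/2)\le e^{-N'\theta^2/8}\le e^{-c_\kappa N}$. If $\Delta\le\theta/2$, then for all $w\in\mathcal W$
\[
w^\top\hat\Sigma_Jw\ge\frac13\Big(\frac1{N'}\sum_i\phi((W_i,w))\Big)^2\ge\frac{\theta^2}{12}\ge c_\kappa.\qedhere
\]
\end{proof}

We turn to the theorem. Throughout, $n$ is large in terms of the quantities on which $n_0$ may depend. For the final assertion on Gaussian noise we redefine $\lambda_n:=0$. Fix $(a,s)\in\{(n,t),(n/t,0)\}$ and put $R:=R_{a,s}(\Sigma_\Pi+\lambda_nI)$. Let $\chi':=\chi$ for the first pair and $\chi':=2$ for the second. The minimum in \eqref{main} is deterministic, so it suffices to bound the squared error by a constant times $\chi'R$.

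If $S=S_\Pi$, then $\tr(S\Sigma S^\top)=\tr(S\Sigma_\Pi S^\top)$. Together with $\Sigma\preceq\chi\Sigma_\Pi$ and $V_t(\Gamma)\le2t\tr\Gamma$, this gives for both pairs
\begin{equation}\label{chi}
\tfrac1nV_t(S\Sigma S^\top)\le\tfrac{\chi'}aV_s(S\Sigma_\Pi S^\top).
\end{equation}

\subsubsection{Deterministic preparations}

We start with a rough bound on $R$. Let $\epsilon:=h^{1/(\nu+3/2)}\ge h$. The number $k$ of singular values above $\epsilon$ is at most $\min(m,n)$. Taking $S=P_kD^{-1}$ gives
\[
R\le\rho^2\epsilon^{2\nu}+\frac{2t(C_0+n\lambda_n)}{n\epsilon^2}.
\]
Here $n\lambda_n$ is bounded, $t\le\log n$ and $\epsilon^{-2(\nu+1)}\le n^{(\nu+1)/(\nu+3/2)}$. So the second term is $o(\epsilon^{2\nu})$, and
\begin{equation}\label{rough}
R\le2\rho^2h^{2\nu/(\nu+3/2)}.
\end{equation}

The map $\Gamma\mapsto\Gamma_\Pi$ is the average of $\Gamma\mapsto U\Gamma U$ over all diagonal sign matrices $U$ which are constant on the blocks. Hence it preserves the trace and does not increase the norm. The function minimised in $R$ is convex and invariant under $S\mapsto USU$, so it has a block diagonal minimiser $S_*$.

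Comparison with $S=0$ gives $b_\nu(S_*)\le1$, and thus $\|S_*\|\le2\sigma_m^{-1-\nu}$. By (A2) we have $\sigma_{m+1}\ge n^{-A/2}$ and $m\le n^A$. Therefore $V_s(S_*S_*^\top)/a$ is polynomially bounded in $n$, while $R\ge\rho^2\sigma_{m+1}^{2\nu}\ge\rho^2n^{-A\nu}$. Let $\lambda$ be the smallest value in the $\lambda$-grid with $\lambda\ge\lambda_n$. It exists because $\lambda_n\le1$, and it satisfies $\lambda\le2\lambda_n+2^{-\ell^2}$. As $2^{-\ell^2}$ decays faster than any power of $n$,
\begin{equation}\label{ridge}
\tfrac\lambda aV_s(S_*S_*^\top)\le3R.
\end{equation}

Put $a_0:=(\nu+2)\log\max(\rho,1)$. We have $\log(1/h)\to\infty$ and $\log(1/h)\le\ell$, so there is a grid point $\mu\le\nu$ with
\[
a_0\le(\nu-\mu)\log(1/h)\le a_0+1.
\]
The left inequality gives
\[
\sum_{j:\,\sigma_j\le\tau_\mu}\sigma_j^{-2\mu}(\hat x,v_j)^2\le\rho^2\tau_\mu^{2(\nu-\mu)}\le\rho^2e^{-2a_0/(\nu+2)}\le1.
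\]
The right inequality and (A2) give $\sigma_{m+1}^{\mu-\nu}\le e^{A(a_0+1)}$. Since $b_\mu(S)\le\sigma_{m+1}^{\mu-\nu}b_\nu(S)$ for all $S$, we conclude that
\begin{equation}\label{mu}
P_m\hat x\in F_\mu,\qquad b_\mu(S_*)^2\le L_1R,\qquad\text{where } L_1:=\rho^{-2}e^{2A(a_0+1)}.
\end{equation}

\subsubsection{The good event}

We claim that, for a constant $c>0$, the following hold together with probability at least $1-e^{-t}$:
\begin{gather}
\hat\Sigma_\Pi+\lambda I\succeq c\,\Sigma_\Pi,\label{e1}\\
V_s(S_*\hat\Sigma_\Pi S_*^\top)\le\tfrac32V_s(S_*\Sigma_\Pi S_*^\top),\label{e2}\\
\|S(\tilde Y-\hat y)\|^2\le\delta_S^2\le\frac{729}{n-N}V_t(S\Sigma S^\top)\quad\text{for all }S\in\mathcal S.\label{e3}
\end{gather}

By Lemma \ref{lem2} and \eqref{lambda}, inequality \eqref{e1} with $c=c_\kappa$ fails with probability at most $me^{-cN}$. In the Gaussian case we argue differently. After whitening on the range of $\Sigma_J$, the matrix $N\hat\Sigma_J$ is distributed as $G^\top G$, where $G$ is standard Gaussian with $N-1$ rows and at most $\gamma'n$ columns. Then (F3) with $u=(\sqrt\gamma-\sqrt{\gamma'})\sqrt n/2$ gives the same conclusion with $c=(\sqrt\gamma-\sqrt{\gamma'})^2/9$.

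We have $S_*(\hat\Sigma_\Pi-\Sigma_\Pi)S_*^\top=(S_*(\hat\Sigma-\Sigma)S_*^\top)_\Pi$ and $s\le t$. So by \eqref{l1b} with $u=t$, inequality \eqref{e2} fails with probability at most $84\kappa t^2/N$.

For \eqref{e3} we condition on $Y_1,\dots,Y_N$. This fixes $\mathcal S$, which has at most $4\ell^4$ elements. For each of them we apply Lemma \ref{lem1} with $u=6t$ to the other $n-N$ measurements. Outside the exceptional events,
\begin{gather*}
\|S(\tilde Y-\hat y)\|^2\le\frac{36}{n-N}V_{6t}(S\Sigma S^\top),\\
\tfrac12V_{6t}(S\Sigma S^\top)\le V_{6t}(S\tilde\Sigma S^\top)\le\tfrac32V_{6t}(S\Sigma S^\top).
\end{gather*}
With $V_{6t}\le6V_t$ this gives \eqref{e3}. The total failure probability is at most
\[
me^{-cN}+\frac{84\kappa t^2}N+4\ell^4\Big(e^{-6t}+\frac{85\kappa(6t)^4}{n-N}\Big).
\]
This is less than $e^{-t}$ for large $n$, because $e^{-5t}\le(\log n)^{-5}$ and $e^{-t}\ge n^{-1/2}$.

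\subsubsection{The error bound}

We work on the good event. Write $\Psi:=\Psi_{\mu,\lambda,a,s}$ and let $S\in\mathcal S$ be its minimiser. By \eqref{ridge}, \eqref{mu}, \eqref{e2} and the subadditivity of $V_s$,
\[
\Psi(S)\le\Psi(S_*)\le L_2R,\qquad L_2:=L_1+5.
\]
By \eqref{e1} we have $V_s(S\Sigma_\Pi S^\top)/a\le\Psi(S)/c$. Together with \eqref{chi} and \eqref{e3}, this gives
\begin{equation}\label{good}
b_\mu(S)^2\le L_2R,\qquad \delta_S^2\le\frac{729L_2}{c(1-\gamma)}\chi'R.
\end{equation}
Since $\tau_\mu^\mu=h^{\mu/(\mu+2)}\ge h^{\nu/(\nu+2)}$ and $h\to0$, it follows from \eqref{rough} and \eqref{good} that $b_\mu(S)\tau_\mu^{-\mu}\le1/2$ for large $n$.

By \eqref{mu} and \eqref{e3}, $P_m\hat x$ lies in $\mathcal C\cap F_\mu$. The algorithm therefore selects a grid point which is at least $\mu$, and so $X_n\in\mathcal C\cap F_\mu$ as well. The difference $z:=X_n-P_m\hat x$ thus satisfies $\|SDz\|\le2\delta_S$. Splitting the components at $\tau_\mu$ gives $\|D^{-\mu}z\|\le2+\tau_\mu^{-\mu}\|z\|$. Hence
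\[
\|z\|\le\|SDz\|+b_\mu(S)\|D^{-\mu}z\|\le2\delta_S+2b_\mu(S)+\tfrac12\|z\|.
\]
Since also $\|\hat x-P_m\hat x\|\le\rho\sigma_{m+1}^\nu\le\sqrt R$, we arrive at
\[
\|X_n-\hat x\|\le4\delta_S+4b_\mu(S)+\sqrt R.
\]
Now \eqref{good} proves \eqref{main}. All constants and all conditions on $n$ above are locally uniform in $\nu$. For \eqref{mainfull}, note that $\Sigma_\Pi=\Sigma$, $\chi=1$ and $\lambda_n=0$. \qed

\subsection{Proof of Corollary \ref{cor}}

Assumptions (A1) and (A2) hold, and $\lambda_n=0$ as soon as $c_\kappa N\ge1$. We apply \eqref{test} to $\Sigma_\Pi$, with $M=P_k$ and $k=\min(m,\lceil a^{1/\beta}\rceil)$. The squared bias is $O(\max(a^{-\alpha},m^{-\nu q}))$, and the trace is $O(k^{q+1-p})=O(a^{1-\alpha})$. With $a=n/t$, the second term of the minimum in \eqref{main} gives the first claim. For $a=n$ the remaining part of $V_t$ is $O(t\max(1,k^{q-p}))$, which is $O(n^{1-\alpha})$ because $q+1-p>0$. So the first term of the minimum gives the second claim. \qed

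\subsection{Proof of Theorem \ref{thm3}}

Put $e_j:=j^{-p/2}/\sigma_j\asymp j^{(q-p)/2}$ and $k_*:=\lceil n^{1/\beta}\rceil$, and note that $\beta>1$. Then
\begin{equation}\label{sums}
\sum_{j\le k_*}e_j^2\asymp n^{1-\alpha},\qquad \sum_{j\le k_*}\sigma_j^{-2\nu}e_j^2\asymp n.
\end{equation}
We specify the noise through $\zeta$. Components which are not mentioned are zero. The constants $c$ and $C$ may change from line to line.

\subsubsection{Part (a)}

Let $k:=\lfloor\varepsilon n/2\rfloor$ and $d:=n+k$, so that $k_*\le k$ and $k+d\le m$. For $G\in\R^{k\times d}$ and $\eta\sim\mathcal N(0,I_d)$ put
\[
\zeta_j:=e_j(G\eta)_j/\sqrt d\quad(j\le k),\qquad \zeta_{k+i}:=e_{k+i}\eta_i\quad(i\le d).
\]
Suppose that $\|G\|\le3\sqrt d$. Then \eqref{jahn} holds with $C_p=9$ and $\kappa=3$. Define $M$ by
\[
(Mz)_j:=z_j-\frac{e_j}{\sqrt d}\sum_{i\le d}G_{ji}\frac{z_{k+i}}{e_{k+i}}\quad(j\le k),\qquad (Mz)_j:=0\quad(j>k).
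\]
Then $MP_k=P_k$ and $M\zeta=0$, and $\|M\|\le C$ because $q\ge p$. By \eqref{test}, $R_{n,t}(\Sigma)\le Cn^{-\nu q}$.

Now draw $G$ with independent standard normal entries. Independently, draw the coefficients $x_j:=(\hat x,v_j)$, $j\le k_*$, as independent $\mathcal N(0,c_1e_j^2/n)$ variables, and set the others to zero. By \eqref{sums} and Markov's inequality, $\PP(\hat x\notin\X_{\nu,1})\le1/32$ for small $c_1$. By (F3), $\PP(\|G\|>3\sqrt d)\to0$.

The components beyond $k$ reveal exactly the matrix $H\in\R^{d\times n}$ whose columns are the $n$ copies of $\eta$. Given $H$ and $\hat x$, the vectors $((Y_i,u_j)/\sigma_j)_{i\le n}$, $j\le k$, are independent with laws $\mathcal N(x_j\mathbf 1,e_j^2H^\top H/d)$. So the posterior of $\hat x$ is Gaussian, and for $j\le k_*$ the posterior variance of $x_j$ is
\[
e_j^2\big(n/c_1+d\,\mathbf 1^\top(H^\top H)^{-1}\mathbf 1\big)^{-1}.
\]
By (F3), $H^\top H\succeq cnI$ with probability tending to one, and then this variance is at least $ce_j^2/n$. By (F1) and \eqref{sums}, $\|T-\hat x\|^2\ge cn^{-\alpha}$ with probability at least $3/16-o(1)$. Removing the two exceptional events leaves probability greater than $1/8$. Hence some pair $(G,\hat x)$ with $\|G\|\le3\sqrt d$ and $\hat x\in\X_{\nu,1}$ has the asserted property.

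\subsubsection{Part (b)}

Let $k:=\lfloor m/2\rfloor\ge k_*$ and $J_0:=\{1,\dots,k_*\}$. Choose disjoint sets $J_1,J_2,J_3\subset\{k+1,\dots,m\}$ of size $\lfloor m/6\rfloor$, and put $f_i:=\sum_{j\in J_i}e_jv_j$. Then $\|f_0\|\le C\|f_i\|$ for all $i$. Set
\[
\epsilon:=n^{-1/4},\qquad \delta:=c_1/\sqrt n,\qquad f:=f_0+\epsilon(f_1+f_2).
\]
By \eqref{sums} we can choose $c_1\in(0,1/2]$ so that $\delta f_0\in\X_{\nu,1}$.

Let $g,g',\eta$ be independent, with $g,g'$ standard normal. Let $\eta=1-4n$ with probability $1/(4n)$, and $\eta=1$ otherwise. Then $\E\eta=0$, $\E(\epsilon\delta\eta)^2\le1$ and $\E(\epsilon\delta\eta)^4\le4$. Consider the two models
\begin{align*}
\hat x&=0,&\zeta&=gf+g'(f_1+f_2+f_3)+\epsilon\delta\eta f_1,\\
\hat x&=-\delta f_0,&\zeta&=gf+g'(f_1+f_2+f_3)-\epsilon\delta\eta f_2.
\end{align*}
Every nonzero $\zeta_j/e_j$ has variance in $[1,3]$ and a fourth moment bounded by an absolute constant. So \eqref{jahn} holds.

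Let $i=2$ in the first model and $i=1$ in the second, and put
\[
Mz:=P_kz-\frac1\epsilon\Big(\frac{(z,f_i)}{\|f_i\|^2}-\frac{(z,f_3)}{\|f_3\|^2}\Big)f_0.
\]
Then $MP_k=P_k$, $M\zeta=0$ and $\|M\|\le Cn^{1/4}$. By \eqref{test} and $\nu q>3/2$, we get $R_{n,t}(\Sigma)\le Cn^{1/2}m^{-\nu q}\le1/n$ in both models.

With probability at least $3/4$, all $n$ copies of $\eta$ equal $1$. On this event the second model arises from the first by replacing $g$ with $g-\delta$, because $-\delta f_0-\epsilon\delta f_2=\epsilon\delta f_1-\delta f$. The overlap of the two data laws is therefore at least $\frac34\cdot2\,\PP(g>\sqrt n\delta/2)\ge\frac12$. Since $\|\delta f_0\|^2\asymp n^{-\alpha}$, the claim follows from (F2).

\subsubsection{Part (c)}

We may let $T$ use all components. Put $f_l:=\sum_{2^l\le j<2^{l+1}}e_jv_j$ and $Z_1:=\sum_{l\ge0}g_lKf_l$, with independent standard normal $g_l$. Then $\E(Z_1,u_j)^2=j^{-p}$.

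Let $u:=\frac12\log\log n$. Let $\mathcal L$ be the set of all $l$ such that $2^{l\beta(\nu^{(l)})}=n/u$ for some $\nu^{(l)}\in[\nu_1,\nu_2]$. Then $|\mathcal L|\asymp\log n$. For a small fixed $c_1\in(0,1]$ and $l\in\mathcal L$, the element $x_l:=c_1\sqrt{u/n}\,f_l$ lies in $\X_{\nu^{(l)},1}$. It also satisfies $\|x_l\|\ge2r(\nu^{(l)})$, where $r(\nu)^2:=c(u/n)^{\alpha(\nu)}$ with $c$ small. Note that $r$ is decreasing.

Let $\PP_*$ and $\PP_l$ be the data laws for $\hat x=0$ and $\hat x=x_l$. Under $\PP_*$ the densities $d\PP_l/d\PP_*$ are independent, with mean one and second moment $e^{c_1^2u}\le\sqrt{\log n}$. So their average tends to one in $L^2(\PP_*)$.

If $\PP_*(\|T\|\ge r(\nu_2))\ge1/2$, the claim holds with $\hat x=0$ and $\nu=\nu_2$. Otherwise $\PP_l(\|T\|<r(\nu_2))\ge1/4$ for some $l\in\mathcal L$. On this event $\|T-x_l\|\ge r(\nu^{(l)})$, so the claim holds with $\hat x=x_l$. \qed

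\section{Analytical demonstration}\label{sec4}

The experiments in \cite{J} use a discretisation of the problem `deriv2'. Up to sign, its operator on $L^2(0,1)$ is
\[
(Kx)(s)=\int_0^1\min(s,r)\big(1-\max(s,r)\big)x(r)\,dr,
\]
with $u_j(s)=v_j(s)=\sqrt2\sin(j\pi s)$ and $\sigma_j=(j\pi)^{-2}$. As noise we take integrated Brownian motion, $Z_1(s)=\int_0^sW(r)\,dr$. Two integrations by parts give
\begin{equation}\label{ibm}
\zeta_j=Z_1(1)f_j-g_j,\qquad f_j:=\sqrt2\,\pi(-1)^{j+1}j,\qquad g_j:=\int_0^1u_j\,dW.
\end{equation}
The $g_j$ are i.i.d.\ standard normal and $\E Z_1(1)^2=1/3$, so the standard deviation of $\zeta_j$ lies between $j$ and $4j$. Thus \eqref{jahn} holds with $q=4$ and $p=2$, and with no larger $p$. This gives $\alpha=4\nu/(4\nu+3)$.

\begin{proposition}\label{prop}
In this example, fix $\nu,\rho>0$. There are $c,L>0$ such that the following hold for large $n$.
\begin{itemize}
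\item[(i)] For some $\hat x\in\X_{\nu,\rho}$, with probability at least $3/16$,
\[
\inf_{k\ge0}\|\bar X^n_k-\hat x\|^2\ge c\,n^{-\frac{4\nu}{4\nu+3}}.
\]
\item[(ii)] Run Algorithm \ref{alg} with a single block, $m=\lfloor n/4\rfloor$, $\gamma=1/2$ and $t=\log\log n$. For every $\hat x\in\X_{\nu,\rho}$, with probability at least $1-1/\log n$,
\[
\|X_n-\hat x\|^2\le L\,n^{-\frac{4\nu}{4\nu+1}}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
For (i) take $k_*:=\lceil n^{1/(4\nu+3)}\rceil$ and $\hat x:=\rho\sigma_{k_*}^\nu v_{k_*}$. For $k<k_*$ the squared error is at least $\|\hat x\|^2\asymp n^{-\alpha}$. For $k\ge k_*$ it is at least $\|\bar X^n_{k_*}-\hat x\|^2$. The covariance of $\bar X^n_{k_*}$ has trace of order $k_*^3/n\asymp n^{-\alpha}$, so (F1) gives the claim.

For (ii) let $k:=\lceil n^{1/(4\nu+1)}\rceil$, so that $2k\le m$ for large $n$. With $f:=(f_j)_{j\le m}$ and $f':=(P_{2k}-P_k)f$ define
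\[
Mz:=P_kz-\frac{(z,f')}{\|f'\|^2}P_kf.
\]
Then $MP_k=P_k$ and $Mf=0$. Moreover, $M$ has rank $k$, and $\|M\|\le2$ because $\|P_kf\|\le\|f'\|$. By \eqref{ibm}, $\Cov(M\zeta)=MM^\top$. So \eqref{test} yields
\[
R_{n,t}(\Sigma)\le9\rho^2\sigma_{k+1}^{2\nu}+4(k+t)/n=O\big(n^{-4\nu/(4\nu+1)}\big),
\]
and the Gaussian case of Theorem \ref{thm2} applies.
\end{proof}

For $\nu=1/4$, for instance, the squared error drops from $n^{-1/4}$ to $n^{-1/2}$. The variances are dominated by the single random number $Z_1(1)$, which can be estimated from the components beyond the cut-off. Algorithm \ref{alg} is not told about this structure.

\section{Concluding remarks}\label{sec5}

Repeated measurements carry information on the correlations of the noise as well as on its variances. Under a kurtosis bound in all directions, and with a sufficiently small ratio of components to repetitions, a discrepancy principle can use this information as well, up to a constant, as if the covariance were given.

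Our bounds hold in probability and for large $n$. The constants have not been optimised, in particular not in their dependence on $\rho$, and we have not tested the method numerically. As in \cite{J}, the singular value decomposition is required. For $m$ much larger than $n$, Theorem \ref{thm3}(a) rules out adaptation to all covariances. It remains open which structural conditions, other than blocks or low effective rank, make it possible in that regime.

\begin{thebibliography}{99}
\bibitem{ALS} S.~Agapiou, S.~Larsson and A.~M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem{BR} N.~Bochkina and J.~Rodrigues. Bayesian inverse problems with heterogeneous variance. arXiv:1910.06914.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
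\bibitem{Bo} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 2002.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland, 2001.
\bibitem{FMM} K.~Frick, P.~Marnitz and A.~Munk. Shape constrained regularisation by statistical multiresolution for inverse problems: asymptotic analysis. arXiv:1003.3323.
\bibitem{GLM} M.~Grasmair, H.~Li and A.~Munk. Variational multiscale nonparametric regression: smooth functions. arXiv:1512.01068.
\bibitem{HJP} B.~Harrach, T.~Jahn and R.~Potthast. Beyond the Bakushinkii veto: regularising linear inverse problems without knowing the noise distribution. \emph{Numer. Math.} 145:581--603, 2020.
\bibitem{J} T.~Jahn. A modified discrepancy principle to attain optimal convergence rates under unknown noise. arXiv:2103.03545, 2021.
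\bibitem{J2} T.~Jahn. A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems. \emph{Electron. Trans. Numer. Anal.} 57:35--56, 2022.
\bibitem{J3} T.~Jahn. Noise level free regularization of general linear inverse problems under unconstrained white noise. \emph{SIAM/ASA J. Uncertain. Quantif.} 11:591--615, 2023.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 2018.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{MVS} T.~Ma, K.~A. Verchand and R.~J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447.
\bibitem{Nem} A.~Nemirovski. Nonparametric estimation of smooth regression functions. \emph{Soviet J. Comput. Systems Sci.} 23, 1985.
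\bibitem{Ol} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{PWX} R.~Pathak, M.~J. Wainwright and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.
\bibitem{PS} F.~Portier and J.~Segers. Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56, 2019.
\bibitem{Rao} C.~R. Rao. Least squares theory using an estimated dispersion matrix and its application to measurement of signals. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, 355--372, 1967.
\bibitem{RMB} I.~S. Reed, J.~D. Mallett and L.~E. Brennan. Rapid convergence rate in adaptive arrays. \emph{IEEE Trans. Aerosp. Electron. Syst.} 10, 1974.
\bibitem{Sp} V.~G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 1996.
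\end{thebibliography}

\end{document}
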